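# The Two-Frames Group and the Consistency of Position-Aided Inertial Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-frames group (TFG) is recommended for inertial navigation with sensor biases, although these dynamics are not group affine for it. In this paper we identify an exact property that survives. We consider position aiding, any continuous inertial signal, and any calibration model that is a known linear combination of unknown body-frame vectors and includes both biases. We determine the directions that are unobservable at a generic state. They depend on the signal, and the left-invariant extended Kalman filter on the TFG keeps all of them unobservable along every run. Conversely, on flat Earth with constant biases, a filter whose update rule is analytic and independent of the signal has this property only if it carries attitude and bias errors as the TFG does, up to a scalar. This excludes the multiplicative filter, the "imperfect" invariant filter, and the TFG filter with covariance reset. When an antenna lever arm is estimated as well, no such rule has the property.

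## 1 Introduction

An inertial system at rest cannot tell a tilt from an accelerometer bias, nor a heading error from a gyroscope bias [2]. Manoeuvres remove these ambiguities, and their effect on observability has been studied at length [3, 4]. An extended Kalman filter (EKF) may nevertheless believe they have been removed when they have not, because it linearizes about an estimate that moves at each update.

This mechanism is well understood in simultaneous localization and mapping [5], where a filter is called consistent if its linearized model retains the unobservable directions of the system. The invariant EKF (IEKF) achieves this by making those directions independent of the estimate [6, 7]. The principle has since become a necessary and sufficient condition and a design method [8, 9]. These results address ambiguities that are present for all inputs, typically the choice of the fixed frame. In particular, [8] assumes that the observability rank does not depend on the input.

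Barrau and Bonnabel [1] introduced the two-frames group to bring body-frame vectors, such as the biases of an inertial measurement unit (IMU), into invariant filtering. Its left-invariant bias error is that of Andrle and Crassidis [10]. With a gyroscope bias the dynamics are not group affine, and the guarantees of [1] no longer apply. The TFG has been compared with other geometries through linearization errors and experiments [1, 11, 13], and better consistency was observed with it in smoothing [12]. To our knowledge, no theorem accounts for this.

The question we ask is: *can a single filter respect the ambiguities of all motions, without being told which motion is under way?* The ambiguities now form a continuous family of subspaces indexed by the input, and one error variable has to make them all constant. For position aiding and ambiguities present at a generic state, we show that the TFG does so. Within the class of update rules defined below, this requirement even forces the TFG law on attitude and biases.

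Section 2 introduces strapdown systems (Def. 1), update rules (Def. 2) and consistency (Def. 3). In Section 3 we bound the information gained by the TFG-IEKF by the excitation in the input (Thm. 1), and classify the generic unobservable directions (Thm. 2). Section 4 proves the converse on flat Earth, for analytic rules that do not depend on the input (Thm. 3), and recovers the group law (Cor. 1). Section 5 treats alignment and the usual filters, and shows that an unknown lever arm defeats every such rule (Thm. 4). An appendix contains the technical part of the classification.

## 2 Strapdown two-frames systems

### 2.1 The two-frames group

Let a matrix Lie group $G$ act linearly on finite-dimensional spaces $V$ and $B$. A state $\chi=(R,x,X)\in G\times V\times B$ consists of a frame change, fixed-frame vectors and body-frame vectors. The TFG law [1] is

$$(R_1,x_1,X_1)\bullet(R_2,x_2,X_2)=(R_1R_2,\;x_1+R_1*x_2,\;X_2+R_2^{-1}*X_1).$$

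**Notation:** The symbol $*$ denotes all actions of $G$ and of its Lie algebra. Errors, Jacobians and covariances are written in left-invariant coordinates. Thus $\xi=(\xi^R,\xi^x,\xi^X)$ stands for the perturbation $\chi\bullet\exp(\xi)$, which to first order is

$$\delta R=R\,\xi^R,\qquad \delta x=R*\xi^x,\qquad \delta X=\xi^X-\xi^R*X. \tag{1}$$

We write $\mathfrak b=\{(\zeta,0,\beta)\}$ for the subalgebra of errors with no fixed-frame component. When $G=SO(3)$, its Lie algebra is identified with $\mathbb R^3$ and acts by the cross product.

### 2.2 The class of strapdown systems

**Definition 1 (Strapdown system).** A strapdown system has dynamics and output

$$\boxed{\begin{gathered}\dot R=o_t(x,R*w)\,R,\qquad \dot x=f_t(x,R*w),\qquad \dot X=0,\\ w=u_t+C_tX,\qquad y=h_t(x,R*DX).\end{gathered}} \tag{2}$$

The input $u_t$ is a known continuous signal, and $o_t$ takes values in the Lie algebra. The known matrices $C_t$ (continuous in $t$) and $D$ commute with the action of $G$.

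The maps $o,f,h$ are otherwise arbitrary $C^1$ maps. We work on an interval $[0,\tau]$ on which solutions are assumed to exist. The linearization along a trajectory is denoted by

$$\dot\xi=A\xi+L\,\delta u,\qquad \delta y=H\xi .$$

We let $\mathcal U(\chi)$ be the space of initial errors for which, with $\delta u=0$, the output $\delta y$ vanishes on all of $[0,\tau]$ along the trajectory starting at $\chi$. We set

$$\nu(u)=\min_\chi\dim\mathcal U(\chi).$$

### 2.3 A prototypical example: position-aided inertial navigation

Take $G=SO(3)$, $x=(v,p)$, and

$$\dot R=R\,\Omega_\times-\varpi(p,v)_\times R,\qquad \dot v=RF+g(p,v),\qquad \dot p=v,\qquad y=p. \tag{3}$$

The functions $\varpi$ and $g$ account for Earth rotation, gravity and the Coriolis force. Angular rate and specific force are obtained from the IMU signal $u_t=(\omega_t,a_t)$ through

$$\Omega=\omega_t+X^\omega\rho^\omega_t,\qquad F=a_t+X^a\rho^a_t. \tag{4}$$

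The regressors $\rho^\omega_t,\rho^a_t$ are known continuous vectors whose first component is $1$. The matrices $X^\omega,X^a$ are unknown, and their columns are body-frame vectors. The first columns are the biases. Further columns may hold temperature coefficients, or full scale-factor and misalignment matrices. This is a strapdown system with $o=(R\Omega-\varpi)_\times$ and $D=0$.

We call *flat model* the case $\varpi=0$, $g$ constant and $\rho^\omega=\rho^a=1$, so that $X=(b^\omega,b^a)$. It is the continuous-time version of the main example of [1].

### 2.4 Extended Kalman filters and their update rules

Between measurements the estimate $\hat\chi$ follows (2), and

$$\dot P=AP+PA^T+LQL^T+Q',\qquad P_0\succ0,$$

with Jacobians evaluated at $\hat\chi$. Here $Q\succ0$ is the input noise covariance, and $Q'(\hat\chi)\succeq0$ gathers other process noises, such as bias random walks. At a measurement time $t_n$, with noise covariance $N\succ0$ and innovation $z_n=y_n-\hat y_n$,

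$$\boxed{\begin{gathered}K=PH^T(HPH^T+N)^{-1},\qquad \gamma=Kz_n,\\ \hat\chi^+=\hat\chi\oplus\gamma,\qquad P^+=T(I-KH)PT^T .\end{gathered}} \tag{5}$$

**Definition 2 (Update rule).** An update rule is a pair of analytic maps $(\chi,\gamma)\mapsto\chi\oplus\gamma$ and $(\chi,\gamma)\mapsto T(\chi,\gamma)$. We require that $\chi\oplus\gamma$ agree with $\chi\bullet\exp\gamma$ to first order at $\gamma=0$, and that $T(\chi,0)=I$.

The matrix $T$ carries errors from the old estimate to the new one. Suppose a filter uses an error variable equal to $M(\hat\chi)^{-1}\xi$ to first order, and keeps the covariance of that variable when the estimate moves. Then

$$T=M(\hat\chi^+)M(\hat\chi)^{-1}. \tag{6}$$

A covariance reset step only modifies $T$. The TFG-IEKF of [1] for fixed-frame outputs is the rule $\chi\oplus\gamma=\chi\bullet\exp\gamma$, $T=I$.

A *run* is the execution of the filter on given data. Its *linearized model* is $\dot\xi=A\xi$, with an output $H\xi$ at each $t_n$ followed by the jump $\xi^+=T\xi$. Let $\hat{\mathcal U}$ be the space of initial errors for which all these outputs vanish. The next definition adapts the criterion of [5].

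**Definition 3 (Consistency).** A rule is consistent for the input $u$ if $\dim\hat{\mathcal U}\ge\nu(u)$ for all initial estimates, priors $P_0$, measurement times and measured values.

## 3 Consistency of the TFG-IEKF

### 3.1 Changes of body frame as TFG right translations

**Lemma 1.** *Let $k=(S,0,\beta)$. If $\chi_t$ solves (2) with input $u_t$, then $\chi_t\bullet k$ solves (2) with input $S^{-1}*u_t-C_t\beta$. If $D\beta=0$, the two outputs coincide.*

**proof** We have $\chi\bullet k=(RS,\,x,\,\beta+S^{-1}*X)$. As $C_t$ commutes with the action, the new value of $w$ is $S^{-1}*w$. Hence $R*w$ is unchanged, and (2) holds. Likewise $R*DX$ becomes $R*DX+RS*D\beta$. ∎

Joint symmetries of state and input are also the basis of equivariant filters with biases [15]. What matters here is that certain translations leave the input unchanged. For $\eta=(\zeta,0,\beta)\in\mathfrak b$, define

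$$\boxed{r_t(\eta)=\zeta*u_t+C_t\beta,\qquad \mathcal N_u=\{\eta\in\mathfrak b:\ D\beta=0,\ \ r_t(\eta)=0\ \ \forall t\}.} \tag{7}$$

The state does not appear in these expressions.

### 3.2 An information bound

**Theorem 1.** *Consider any strapdown system and any run of the TFG-IEKF. For all $\eta=(\zeta,0,\beta)$ with $D\beta=0$,*

$$\boxed{\eta^TP_t^{-1}\eta\;\le\;\eta^TP_0^{-1}\eta+\int_0^t r_s(\eta)^TQ^{-1}r_s(\eta)\,ds.} \tag{8}$$

*Moreover $\mathcal N_u\subset\hat{\mathcal U}$, and $\mathcal N_u\subset\mathcal U(\chi)$ for all $\chi$.*

**proof** Differentiate Lemma 1 at $s=0$ along $k=(\exp(s\zeta),0,s\beta)$. The constant vector $\eta$ solves the linearized system with $\delta u=-r_t(\eta)$ and zero output. At every state we thus have

$$A\eta=L\,r_t(\eta),\qquad H\eta=0. \tag{9}$$

Both inclusions follow. Between measurements, setting $q=L^TP^{-1}\eta$, we get

$$\frac{d}{dt}\,\eta^TP^{-1}\eta\;\le\;-2q^Tr_t-q^TQq\;\le\;r_t^TQ^{-1}r_t .$$

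At a measurement $P^{-1}$ increases by $H^TN^{-1}H$, which vanishes on $\eta$. ∎

For $r=0$, this is the argument of [6, 7] applied to the symmetries of Lemma 1. In general, the integral in (8) is the energy of an input noise that would hide the displacement $\eta$. The filter's own corrections do not contribute to it, however large they are.

### 3.3 The unobservable directions, for all inputs

Theorem 1 gives consistency provided the system has no further generic ambiguity. Such an ambiguity could come from a time-varying attitude error absorbed by the calibration parameters. Our first main result rules this out.

**Theorem 2.** *Consider system (3)–(4) with arbitrary continuous IMU signal and regressors. There is a closed set of measure zero in $B$ such that $\mathcal U(\chi)=\mathcal N_u$ whenever $X$ lies outside it. Hence $\nu(u)=\dim\mathcal N_u$, and the TFG-IEKF is consistent for every input.*

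Let $\Lambda_\omega,\Lambda_a$ be the spaces of scalar functions spanned by the components of $\rho^\omega,\rho^a$. Let $\Theta(\Omega,F)$ be the space of $C^1$ maps $\theta:[0,\tau]\to\mathbb R^3$ such that

$$\dot\theta+\Omega\times\theta\in\Lambda_\omega^3,\qquad F\times\theta\in\Lambda_a^3 . \tag{10}$$

Its constant elements form the space

$$Z=\{\zeta\in\mathbb R^3:\ \omega\times\zeta\in\Lambda_\omega^3,\ \ a\times\zeta\in\Lambda_a^3\}.$$

The following is proved in the Appendix.

**Proposition 1.** *There are $\Omega\in\omega+\Lambda_\omega^3$ and $F\in a+\Lambda_a^3$ with $\dim\Theta(\Omega,F)\le\dim Z$.*

**proof of Theorem 2** If $\delta p\equiv0$ then $\delta v\equiv0$. With $\theta=\xi^R$, the linearization of (3) then reduces to

$$\dot\theta+\Omega\times\theta=\delta X^\omega\rho^\omega,\qquad F\times\theta=\delta X^a\rho^a . \tag{11}$$

Conversely, every solution of (11) defines an element of $\mathcal U(\chi)$. So $\mathcal U(\chi)$ maps onto $\Theta(\Omega,F)$, with kernel $\{(0,0,\beta):C_t\beta\equiv0\}$. The subspace $\mathcal N_u$ maps onto $Z$ with the same kernel. By Proposition 1, $\mathcal U(\chi)=\mathcal N_u$ for at least one value of $X$.

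Now solve the first equation of (11) for $\theta$. Then $\mathcal U(\chi)$ is identified with the kernel of the quadratic form $\int_0^\tau|F\times\theta-\delta X^a\rho^a|^2dt$ in the variables $(\theta(0),\delta X)$. Its matrix depends only on $X$, and analytically. Its rank is therefore maximal outside the zero set of a nonzero analytic function. ∎

**Remark 1.** When only biases are estimated, $\nu(u)$ equals $3$, $1$ or $0$ according as the increments $\omega_t-\omega_0$ and $a_t-a_0$ together span a space of dimension $0$, $1$ or at least $2$. For a constant input,

$$\mathcal N_u=\{(\zeta,\;0,\;(\omega\times\zeta,\ a\times\zeta)):\ \zeta\in\mathbb R^3\}. \tag{12}$$

The ambiguities at rest and under single-axis manoeuvres are classical [2, 3]. Constant inputs also obstruct the estimation of time delays [16]. The point of Theorem 2 is that the list is complete for every signal and every model (4).

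## 4 Characterization of the consistent update rules

In this section we consider the flat model. The tuning $Q,N,Q'$ is fixed, with $Q'$ analytic in $\hat\chi$.

We say a property holds for *almost every steady run* if, for every large enough $m$ and the measurement times $t_n=n\tau/(2m)$, $1\le n\le 2m$, it holds for Lebesgue almost all data $(u,\hat\chi_0,P_0,y_1,\dots,y_{2m})$, where $u\in\mathbb R^6$ is a constant input.

### 4.1 From one update to almost all runs

The corrections of a filter are constrained by its gain. The next lemma shows that a defect of the rule always shows up in actual runs. It also applies to the flat model with a lever arm, treated in Section 5.3.

**Lemma 2.** *For constant inputs $u$, let $\mathcal K_u(\chi)$ be a space of dimension $j$, with a basis analytic in $(u,\chi)$. Assume that:*

*(a) it is constant along trajectories, and $A$ and $H$ vanish on it;*

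*(b) for one pair $(u,\chi)$, it equals $\mathcal U(\chi)$ computed on $[0,\tau/2]$;*

*(c) for one triple $(u,\chi,\gamma)$, we have $T(\chi,\gamma)\,\mathcal K_u(\chi)\not\subset\mathcal K_u(\chi\oplus\gamma)$.*

*Then $\dim\hat{\mathcal U}<j$ for almost every steady run.*

**proof** Call $(u,\chi)$ *regular* if, along the trajectory starting at $\chi$, only the errors in $\mathcal K_u(\chi)$ give zero outputs at $t_1,\dots,t_m$. The pair in (b) is regular for large $m$. Indeed, on the unit sphere of a complement of $\mathcal K_u(\chi)$, the functions $\delta y$ are uniformly Lipschitz and their sup norms are bounded away from zero.

Let $\chi_0$ be the state whose trajectory reaches $\chi$ at time $\tau/2$. Consider four conditions on $(u,\chi,\gamma)$:

- $(u,\chi_0)$ is regular;
- $(u,\chi\oplus\gamma)$ is regular;
- $T(\chi,\gamma)$ is invertible;
- $T(\chi,\gamma)\,\mathcal K_u(\chi)\not\subset\mathcal K_u(\chi\oplus\gamma)$.

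Each says that an analytic function does not vanish, and each holds somewhere (take $\gamma=0$ for the second and third). Hence all four hold on a dense set of triples.

Consider the runs with $z_n=0$ for $n\ne m$. The estimate follows a trajectory up to some $\chi$, jumps at $t_m$ by

$$\gamma=PH^Tz',\qquad z'=(HPH^T+N)^{-1}z_m,$$

and then follows another trajectory. We claim that $(u,\hat\chi_0,P_0,z_m)\mapsto(u,\chi,\gamma)$ is a submersion where $z_m\neq0$.

First, $\hat\chi_0\mapsto\chi$ is a diffeomorphism. Next, $P_0\mapsto P$ is composed of maps $P\mapsto\Phi P\Phi^T+\text{const}$, with $\Phi$ invertible, and $P\mapsto(P^{-1}+\text{const})^{-1}$. It is thus a local diffeomorphism. Finally, $H$ has full row rank, so for fixed $z'\ne0$ the linear map $P\mapsto PH^Tz'$ on symmetric matrices is onto. The claim follows.

The image of this map therefore contains a triple satisfying the four conditions. For the corresponding run,

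$$\hat{\mathcal U}=\{\xi\in\mathcal K_u(\chi):\ T\xi\in\mathcal K_u(\chi\oplus\gamma)\}, \tag{13}$$

which has dimension less than $j$.

The observability matrix of a general run is analytic in $(u,\hat\chi_0,P_0,z_1,\dots,z_{2m})$, which ranges over a connected manifold. A minor that is nonzero for one run is nonzero almost everywhere. The change of variables from the $z_n$ to the $y_n$ is triangular with identity diagonal, so it preserves null sets. ∎

### 4.2 Attitude and bias errors must be carried as in the TFG

Our second main result is a converse to Theorem 2.

**Theorem 3.** *For an update rule on the flat model, the following are equivalent:*

*(i) it is consistent for every input;*

*(ii) it is consistent for every constant input;*

*(iii) there is a scalar function $\lambda$ such that $T(\chi,\gamma)\,\eta=\lambda(\chi,\gamma)\,\eta$ for all $\chi,\gamma$ and all $\eta\in\mathfrak b$.*

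*If they fail, then $\dim\hat{\mathcal U}<3=\nu(u)$ for almost every steady run.*

**proof** Under (iii), each $\mathcal N_u\subset\mathfrak b$ is stable under the jumps, so (9) and Theorem 2 give (i). Clearly (i) implies (ii).

The spaces $\mathcal K_u=\mathcal N_u$ of (12) satisfy (a) by (9), and (b) by Theorem 2. In view of Lemma 2, it remains to show that a matrix $T$ with $T\mathcal N_u\subset\mathcal N_u$ for all $u\in\mathbb R^6$ is scalar on $\mathfrak b$.

For $\zeta\neq0$, the intersection $\mathcal N_u\cap\mathcal N_{u+(\zeta,0)}$ is the line spanned by the vector of $\mathcal N_u$ with attitude component $\zeta$. Thus every nonzero vector of $\mathcal N_u$ is an eigenvector, and $T$ acts on $\mathcal N_u$ as a scalar $\lambda_u$. Since $\mathcal N_u$ meets both $\mathcal N_{u+(\zeta,0)}$ and $\mathcal N_{u+(0,\zeta)}$ nontrivially, $\lambda_u$ does not depend on $u$. The spaces $\mathcal N_u$ span $\mathfrak b$, which concludes the proof. ∎

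For a rule that fails, the bound (8) cannot be saved by a multiplicative constant.

**Proposition 2.** *If (iii) fails, there are a constant input, an initial estimate, a measurement sequence and a nonzero $\eta\in\mathcal N_u$ such that $\eta^TP_\tau^{-1}\eta\,/\,\eta^TP_0^{-1}\eta$ is unbounded over the priors $P_0$.*

**proof** Take the run leading to (13). Replace its prior by $P_0+\kappa WW^T$, where the columns of $W$ form a basis of $\mathcal N_u$. As $AW=0$ and $HW=0$, the gains up to $t_m$ do not depend on $\kappa$. Later innovations vanish, so the estimates and the linearized model do not depend on $\kappa$ either.

Choose $\eta\in\mathcal N_u$ and a row vector $\mu$ with $\mu\eta=1$ that vanishes on the proper subspace $\mathcal N_u\cap T\mathcal N_u$. By (13), an initial error $W\alpha$ with zero outputs ends in that subspace. Hence, for initial errors $W\alpha$, the quantity $\mu\xi(\tau)$ is a linear function of the outputs.

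In the noisy linearized model, this function estimates $\mu\xi(\tau)$ with an error variance $c$ independent of $\kappa$. By optimality of the Kalman filter, $\mu P_\tau\mu^T\le c$. The Cauchy–Schwarz inequality gives $\eta^TP_\tau^{-1}\eta\ge1/c$, whereas $\eta^T(P_0+\kappa WW^T)^{-1}\eta\to0$ as $\kappa\to\infty$. ∎

### 4.3 Recovering the group law

The elements $(S,0,\beta)$ form the two-frames group $SO(3)^+_{0,2}$ of attitude and biases, in the notation of [1].

**Corollary 1.** *Let $\circ$ be any analytic Lie group law on the state space of the flat model. Its left-invariant EKF, without reset, is consistent for every input if and only if there is an injective homomorphism $\iota$ from $SO(3)^+_{0,2}$ into this group such that $\chi\circ\iota(k)=\chi\bullet k$ for all $\chi$ and $k$.*

Right-invariant filters are covered by passing to the opposite law.

**proof** Let the columns of $M(\chi)$ be a basis of $\circ$-left-invariant vector fields, with $M=I$ at the identity element $\chi_*$ of $\circ$. The rule is given by (6). Let $E_\eta$ denote the TFG left-invariant field associated with $\eta$.

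Assume consistency. Every state is reached from $\chi_*$ by finitely many exponential updates. So (iii) gives $M(\chi)\eta=\lambda(\chi)\eta$ on $\mathfrak b$, with $\lambda$ nowhere zero and $\lambda(\chi_*)=1$. In other words, the fields $\lambda E_\eta$, $\eta\in\mathfrak b$, are $\circ$-left-invariant. For the three generators of rotations we have $[E_1,E_2]=E_3$, whence

$$[\lambda E_1,\lambda E_2]=\lambda\,(\lambda E_3)+(E_1\lambda)\,(\lambda E_2)-(E_2\lambda)\,(\lambda E_1).$$

A bracket of left-invariant fields has constant coefficients in a left-invariant basis. Thus $\lambda\equiv1$.

The flows of the $E_\eta$ are then right translations for both laws. As $SO(3)^+_{0,2}$ is connected, each map $\chi\mapsto\chi\bullet k$ is a right translation for $\circ$, and $\iota(k)=\chi_*\bullet k$ has the required properties. Conversely, if $\iota$ exists, the $E_\eta$ are $\circ$-left-invariant and $T$ is the identity on $\mathfrak b$. ∎

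The term $R_2^{-1}*X_1$ of the TFG law can thus be derived from observability alone.

## 5 Applications

### 5.1 Alignment at rest

**Corollary 2.** *Consider (3) with biases only and a constant input. Let $P_0$ be block diagonal, with blocks $\sigma_R^2I$, $\sigma_\omega^2I$, $\sigma_a^2I$ for attitude and biases. Along every run of the TFG-IEKF, the attitude covariance $P^R_t$ satisfies, for each unit vector $n$,*

$$n^TP^R_t\,n\;\ge\;\Big(\frac1{\sigma_R^2}+\frac{|\omega\times n|^2}{\sigma_\omega^2}+\frac{|a\times n|^2}{\sigma_a^2}\Big)^{-1}.$$

**proof** Let $\eta$ be the vector of (12) with $\zeta=n$. The Cauchy–Schwarz inequality gives $1\le(n^TP_t^Rn)(\eta^TP_t^{-1}\eta)$, and we apply (8). ∎

Take $n$ along $a$ and $\sigma_R$ large. The reported heading uncertainty then never falls below the gyroscope bias uncertainty divided by the measured horizontal rate. This is the classical gyrocompassing limit, which the filter respects without knowing that the vehicle is at rest.

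### 5.2 The usual filters

**Corollary 3.** *On the flat model, each of the following filters has $\dim\hat{\mathcal U}<3$ for almost every steady run:*

1. *the left-invariant imperfect IEKF on $SE_2(3)\times\mathbb R^6$, and the multiplicative EKF with attitude error $\hat R^TR$;*
2. *the multiplicative EKF with attitude error $R\hat R^T$, and the right-invariant IEKFs on $SE_2(3)\times\mathbb R^6$ and on the TFG;*
3. *any of these filters, or the left-invariant TFG-IEKF, with a covariance reset by the Jacobian of the update.*

**proof** We check that (iii) fails. In case 1, Eqs. (1) and (6) give

$$T(\zeta,0,\beta)=\big(\zeta,\;0,\;\beta+\zeta\times(\hat X^+-\hat X)\big).$$

In case 2, $T$ maps the attitude component $\zeta$ to $(\hat R^+)^T\hat R\,\zeta$. In case 3, it maps $\zeta$ to $\zeta-\tfrac12\gamma^R\times\zeta+O(|\gamma|^2)$. ∎

The reset step is advocated in [14], as it makes left- and right-invariant filters equivalent and performs well in simulation. Case 3 shows that it has a cost: adding it to the TFG-IEKF removes the guarantee of Theorem 2.

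### 5.3 Inertial navigation with unknown lever arm

The TFG is also recommended in [1] for lever arms. Let us add one to the flat model, so that $X=(b^\omega,b^a,\ell)$ and $y=p+R\ell$. Theorem 1 still protects the three rotational ambiguities of a constant input. However, the location of the IMU in the body becomes ambiguous too, and this cannot be accommodated.

**Theorem 4.** *For the flat model with unknown lever arm, $\nu(u)=6$ for every constant input. For every update rule, $\dim\hat{\mathcal U}<6$ for almost every steady run.*

**proof** Let $u$ be constant and $\Omega=\omega+b^\omega$. For $d\in\mathbb R^3$, the substitution

$$p\to p+Rd,\quad v\to v+R(\Omega\times d),\quad b^a\to b^a+\Omega\times(\Omega\times d),\quad \ell\to\ell-d$$

maps trajectories to trajectories with the same output. Together with (12), it yields the six-dimensional space $\mathcal K_u(\chi)$ of vectors

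$$\big(\zeta;\ \ \Omega\times d,\ d;\ \ \omega\times\zeta,\ \ a\times\zeta+\Omega\times(\Omega\times d),\ \ -d\big), \tag{14}$$

with components in the order $(R;v,p;b^\omega,b^a,\ell)$. Condition (a) of Lemma 2 holds.

For (b), take any constant $u$ and a state with $\ell=0$ and generic biases. Subtracting a vector (14) from an unobservable error, we may assume $\delta\ell=0$. Then $\delta y=\delta p$, and the error lies in (12) by Theorem 2. This argument works on any time interval, so it also proves $\nu(u)=6$.

For (c), we compare the inputs $u=(\omega,a)$ and $u'=(\omega+e,a)$, with $e\ne0$. A vector common to $\mathcal K_u(\chi)$ and $\mathcal K_{u'}(\chi)$ has the same $(\zeta,d)$ in both, and the conditions are

$$e\times\zeta=0,\qquad e\times d=0,\qquad e\times(\Omega\times d)=0 .$$

The intersection therefore has dimension $2$ if $\Omega\times e=0$, and dimension $1$ otherwise.

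Choose a small $\gamma$ such that $T(\chi,\gamma)$ is invertible and the update changes the gyroscope bias by some $\Delta\neq0$. Take $\omega=-b^\omega$, and $e$ not parallel to $\Delta$. The intersection has dimension $2$ at $\chi$ and dimension $1$ at $\chi\oplus\gamma$. An invertible matrix cannot map the first into the second, so (c) holds for $u$ or for $u'$. ∎

## 6 Conclusion

Right translations by the attitude and bias part of the TFG are changes of body frame combined with recalibrations. Those that fix the input account for all generic unobservable directions of position-aided inertial navigation. The TFG-IEKF is therefore consistent for every input. On the flat model this property determines how an update must carry attitude and bias errors, and it becomes unattainable once a lever arm is estimated.

These results have four limits.

- They concern fixed-frame aiding, so they do not explain the landmark experiment of [1].
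- The input is a known signal, as in the noise model of [1]. Noise in a recorded signal counts as excitation in (8).
- Ambiguities that exist only at special states are not covered. An example is the additional solution $\theta=tF$ of (10) when $\Omega=0$ and $F$ is constant.
- Theorems 3 and 4 concern filters of the form (5), whose rule depends only on the estimate and the correction. Rules that also use the input may escape the lever arm obstruction.

## 7 Appendix

### 7.1 Rigid functions

Let $\Lambda$ be a finite-dimensional space of continuous functions on $[0,\tau]$ that contains $1$. Call $\varphi\in\Lambda$ *rigid* if the only $C^1$ functions $s$ with $s\varphi\in\Lambda$ are the constants. When $\Lambda$ consists of the constants, $\varphi=1$ is rigid.

**Lemma 3.** *$\Lambda$ has a rigid element.*

**proof** Say that a function *crosses* at $t$ if it takes both signs in every neighbourhood of $t$. Consider the elements of $\Lambda$ whose zero set has empty interior; the function $1$ is one of them. Among these, choose $\varphi$ to maximize the number $j$ of crossing points $t_1,\dots,t_j$ whose evaluation forms are linearly independent on $\Lambda$.

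Suppose $s$ is $C^1$ and nonconstant, with $s\varphi\in\Lambda$. There is an open interval $J$ on which neither $\dot s$ nor $\varphi$ vanishes. Choose $c\in s(J)$, distinct from the $s(t_i)$, such that $\{s=c\}$ has empty interior. This excludes only countably many values.

Then $(s-c)\varphi$ lies in $\Lambda$, and its zero set has empty interior. It crosses at each $t_i$, and at the point $t_*\in J$ where $s=c$. Evaluation at $t_*$ is independent of the evaluations at the $t_i$, since $\varphi(t_i)=0\neq\varphi(t_*)$. This contradicts maximality. ∎

### 7.2 Proof of Proposition 1

The idea is to make the angular rate and the specific force large along two orthogonal axes. We use two elementary facts.

**(R)** If $\mathcal L_0,\mathcal L_1$ are linear maps on a finite-dimensional space, then $\dim\ker(\mathcal L_0+\kappa\mathcal L_1)\le\dim\ker\mathcal L_1$ for large $\kappa$. This is lower semicontinuity of the rank. Below, the maps take values in functions modulo $\Lambda_\omega^3$ or $\Lambda_a^3$.

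**(C)** Let $E\subset\mathbb R^3$ be a subspace that is either zero or not orthogonal to a vector $e_2$. If $E\times\zeta\subset\mathbb Re_2$, then $E\times\zeta=0$. Indeed, $w\times\zeta$ is orthogonal to $w$, so it vanishes for all $w\in E$ with $w\cdot e_2\ne0$. These vectors span $E$.

Let $E_\omega\subset\mathbb R^3$ be the orthogonal complement of $\{e:\ e\cdot\omega\in\Lambda_\omega\}$, and define $E_a$ likewise. For constant vectors $e,\zeta$, we have $e\cdot(\omega\times\zeta)\in\Lambda_\omega$ if and only if $e\perp E_\omega\times\zeta$. Hence

$$Z=\{\zeta:\ E_\omega\times\zeta=E_a\times\zeta=0\}.$$

Pick rigid elements $\varphi\in\Lambda_\omega$ and $\psi\in\Lambda_a$. Components will refer to a direct orthonormal basis $(e_1,e_2,e_3)$ chosen in each case.

**Case $E_\omega\ne0$.** Fix a nonzero $w_0\in E_\omega$. Choose the basis so that $e_2\cdot w_0\ne0$, and so that $e_3$ is not orthogonal to $E_a\times w_0$ unless this space is zero. A generic basis will do. Set

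$$\Omega=\omega+\kappa\varphi e_1,\qquad F=a+\kappa'\psi e_3 .$$

Fix $\kappa$. The maps $\theta$ satisfying the first condition of (10) and $(a\times\theta)_3\in\Lambda_a$ form a finite-dimensional space. It contains $\Theta$ and does not depend on $\kappa'$. Apply (R) on it to $\theta\mapsto a\times\theta+\kappa'\psi\,e_3\times\theta$. By rigidity of $\psi$, for large $\kappa'$ we get $\dim\Theta\le\dim\mathcal X_\kappa$, where $\mathcal X_\kappa$ is the subspace on which $\theta_1,\theta_2$ are constant.

The space $\mathcal X_\kappa$ is contained in the space $\mathcal X$ defined by

$$\theta_1,\theta_2\ \text{constant},\qquad (\dot\theta+\omega\times\theta)_i\in\Lambda_\omega\ \ (i=1,3),\qquad (a\times\theta)_3\in\Lambda_a .$$

This is because the first and third components of $\varphi\,e_1\times\theta$ are $0$ and $\varphi\theta_2\in\Lambda_\omega$. The space $\mathcal X$ does not depend on $\kappa$, and it is finite-dimensional by the condition for $i=3$.

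Apply (R) on $\mathcal X$ to $\theta\mapsto\dot\theta+\omega\times\theta+\kappa\varphi\,e_1\times\theta$, whose kernel is $\mathcal X_\kappa$. By rigidity of $\varphi$, for large $\kappa$ the dimension of $\mathcal X_\kappa$ is at most that of the space of constants $\zeta\in\mathcal X$.

Such a constant satisfies $E_\omega\times\zeta\subset\mathbb Re_2$. By (C), $E_\omega\times\zeta=0$, so $\zeta$ is a multiple of $w_0$. It also satisfies $e_3\perp E_a\times\zeta$, so $E_a\times\zeta=0$ by the choice of $e_3$. Thus $\zeta\in Z$. Choosing first $\kappa$ and then $\kappa'$ large gives the result.

**Case $E_\omega=0$.** Here $\omega\in\Lambda_\omega^3$, and we take the limits in the opposite order. Choose $e_2$ not orthogonal to $E_a$, unless $E_a=0$. Let $\bar a=a+ce_1$, with $c$ so large that $\bar a_1$ never vanishes. Set

$$\Omega=\kappa\varphi e_1,\qquad F=\bar a+\kappa'\psi e_3 .$$

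Fix $\kappa'$. The maps $\theta$ with $\dot\theta_1\in\Lambda_\omega$ and $F\times\theta\in\Lambda_a^3$ form a space that contains $\Theta$ and does not depend on $\kappa$. It is finite-dimensional, since $\theta_1$ and $F\times\theta$ determine $\theta$ when $F_1\neq0$. Apply (R) on it to $\theta\mapsto\dot\theta+\kappa\varphi\,e_1\times\theta$. For large $\kappa$ we get $\dim\Theta\le\dim\mathcal Y_{\kappa'}$, where $\mathcal Y_{\kappa'}$ is the subspace on which $\theta_2,\theta_3$ are constant.

As before, $\mathcal Y_{\kappa'}$ lies in a fixed finite-dimensional space $\mathcal Y$, now defined by

$$\theta_2,\theta_3\ \text{constant},\qquad \dot\theta_1\in\Lambda_\omega,\qquad (\bar a\times\theta)_i\in\Lambda_a\ \ (i=1,3).$$

Apply (R) on $\mathcal Y$ to $\theta\mapsto\bar a\times\theta+\kappa'\psi\,e_3\times\theta$. For large $\kappa'$, the dimension of $\mathcal Y_{\kappa'}$ is at most that of the space of constants $\zeta\in\mathcal Y$. These satisfy $E_a\times\zeta\subset\mathbb Re_2$, so they belong to $Z$ by (C). Choosing first $\kappa'$ and then $\kappa$ large completes the proof. ∎
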